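\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\angles}[1]{\langle #1 \rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Decentralized Nonsmooth Optimization over the Simplex under Global Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Global Regularity on the Simplex}
\institute{}
\maketitle

\begin{abstract}
A network of $m$ nodes and diameter $D$ minimizes a sum of nonsmooth convex functions over the $d$-dimensional simplex. Only the sum is assumed to be $L$-Lipschitz in the $\ell_1$-norm. Known methods for this setting either need order $\eps^{-2}$ communication rounds or lose a power of $d$ or $m$. We give a deterministic first-order method that needs $O(DL\log d\log m/\eps)$ rounds. With an entropic regularizer of weight $\theta$, the leading term becomes $O(DL\sqrt{\log m/(\theta\eps)})$, and the bound does not depend on $d$. Both rates are optimal up to logarithmic factors on every network. If the assumptions hold on a bounded enlargement of the simplex, the leading term in the number of subgradients per node is that of mirror descent on a single machine. The method also applies to $p$-norms of local losses, including entropy-regularized $p$-norm regression.
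\end{abstract}

\section{Introduction}

We consider a network of agents that minimize $F=f_1+\ldots+f_m$. The convex nonsmooth function $f_i$ is available only to agent $i$, and messages travel only along the edges of the network.

In Euclidean geometry this problem is well understood when the complexity is measured by the Lipschitz constants of the local functions. Order $1/\eps$ communication rounds and $1/\eps^2$ local subgradients are necessary and sufficient \cite{arjevani,scaman,lan}, also on time-varying networks \cite{kovalev}. However, the local constants depend on how the data are split, and their sum may far exceed the Lipschitz constant of $F$.

Scaman et al.~\cite{scaman} therefore introduced \emph{global regularity}, where only $F$ is assumed to be Lipschitz. Their lower bound on communication has order $1/\eps$. Their algorithm uses randomized smoothing \cite{dbw} and has complexity of order $d^{1/4}/\eps$. They left the construction of an optimal method open. The later bound $\widetilde O(d^{1/3}\eps^{-2/3})$ of \cite{bubeck} also contains a power of the dimension.

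Chezhegov, Rogozin and Gasnikov \cite{source} recalled this question and studied a structured case: a linear model with a nonsmooth loss and an entropic regularizer on the simplex. Their dual method has complexity of order $1/\sqrt\eps$; see \cite{dualsmoothing} for further work on dual smoothing. The constant in their bound involves the smallest nonzero singular values of the data. It also contains the factor $\norm{\log x^*+\one}_2\geq\sqrt d(\log d-1)$, where $x^*$ is the solution.

We study global regularity in the geometry of the simplex, that is, with the $\ell_1$-norm, and for arbitrary convex local functions. To our knowledge, the best earlier bound here without powers of $d$ or $m$ is $O(DL^2\log d/\eps^2)$ rounds. It is obtained by running mirror descent \cite{ny} and summing the subgradients over the network at each step. The following problems belong to this setting.

\noindent\textbf{Traffic problems}. Let $x$ be a normalized demand vector, $A$ a zero-one routing matrix and $b$ the observed link loads. The Lipschitz constant of $\norm{Ax-b}_1$ is at most the length of the longest route. If each agent observes one link, the local constants add up to a quantity of order $m$.

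\noindent\textbf{Optimal transport}. A Wasserstein barycenter minimizes an average of transport costs over the simplex, and $L$ is at most the largest entry of the cost matrix. The decentralized bound in \cite{saddle} contains an extra factor $\sqrt d$.

\noindent\textbf{Distributed ML}. A Lipschitz problem on a polytope with $d$ vertices, in any norm, is a Lipschitz problem on the simplex of vertex weights. This includes training over an $\ell_1$-ball.

\noindent\textbf{Our contribution}. We show that on the simplex, global regularity costs no power of $d$ or $m$.
\begin{itemize}
\item Theorem~\ref{th:main} gives $O(DL\log d\log m/\eps)$ communication rounds. With an entropic regularizer it gives $O(DL\sqrt{\log m/(\theta\eps)})$ rounds, plus a term independent of $\eps$ and $d$. If the assumptions hold on a bounded enlargement of the simplex, the leading terms in the number of subgradients per node are $O(L^2\log d/\eps^2)$ and $O(L^2/(\theta\eps))$. No local constant has to be known.
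\item Theorem~\ref{th:norm} extends the communication bounds to $p$-norms of local losses, including their maximum. This covers the problem of \cite{source} for every $p$.
\item Theorem~\ref{th:lower} shows that $\Omega(D\min\{L/\eps,L/\sqrt{\theta\eps}\})$ rounds are necessary on every network in high dimension.
\end{itemize}

The proof rests on two properties of the simplex. First, the linearization errors of the $f_i$ at a vertex are nonnegative and add up to the error of $F$. Hence in each coordinate the nodes share a common budget of order $L$, although the shares are unknown and vary with the point. Second, an affine minorant of $F$ remains a minorant when its vertex values are truncated. This allows the nodes to work at different points, where the first property gives no control.

Several tools are borrowed. Scaling a dual regularizer by the simplex variable is Sherman's idea for bilinear box-simplex games \cite{sherman}; it was applied to barycenters in \cite{tiapkin}. The outer iteration resembles projective splitting \cite{eckstein}. The inner iteration is communication sliding \cite{lan}, implemented by the conditional gradient scheme of \cite{bach} with coordinate scales in the spirit of \cite{adagrad}. The lower bound combines the chain of \cite{arjevani} with hidden random directions and a wall, as in \cite{nem94,bubeck}.

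\subsection{Notation}

Let $\Delta_d$ be the unit simplex in $\R^d$, with vertices $e_1,\ldots,e_d$ and center $x^0=\one/d$. Let $\Delta_d^\circ$ be the set of its points with positive coordinates. Products, quotients, inequalities, $\exp$ and $\log$ of vectors are component-wise. The index $i$ refers to nodes and $k$ to coordinates. We write
\[
\osc(v)=\max_k v_k-\min_k v_k,\quad \norm{v}_\nu^2=\sum_k\nu_kv_k^2,\quad \KL(x\|\nu)=\angles{x,\log(x/\nu)}.
\]
The projection onto $[-1,1]^d$ is denoted by $\clip$. Throughout, $m,d\geq2$ and $\ell=\log(2m)$.

\section{Problem and assumptions}

For $\theta\geq0$ consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\Delta_d}\ F_\theta(x)=F(x)+\theta\angles{x,\log x},\qquad F=\sum_{i=1}^m f_i .
\end{equation}
An average is covered by absorbing $1/m$ into $f_i$. Let $x^*$ be a solution. A point $x\in\Delta_d$ is an $\eps$-solution if $F_\theta(x)-F_\theta(x^*)\leq\eps$.

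\begin{assumption}\label{as:one}
Each $f_i:\Delta_d\to\R$ is convex, and $|F(x)-F(x')|\leq L\norm{x-x'}_1$ for all $x,x'\in\Delta_d$.
\end{assumption}

This is condition (A1) of \cite{scaman} with the $\ell_1$-norm. It suffices for our communication bounds. The following stronger condition reduces the number of local computations.

\begin{assumption}\label{as:two}
Assumption~\ref{as:one} holds with $\Delta_d$ replaced by $\{2x-x':x,x'\in\Delta_d\}$.
\end{assumption}

We assume $\theta\leq L$ and $0<\eps\leq L$. This can always be arranged by increasing $L$.

Node $i$ has an oracle that returns the value and a subgradient of $f_i$ at a point of $\Delta_d^\circ$. The network is a fixed connected undirected graph of diameter $D$. In one round, a node may send a vector of $\R^d$ to each neighbor.

Our algorithms communicate only to compute \emph{network sums}: each node supplies a vector, and all nodes learn the total. On a breadth-first spanning tree this takes at most $2D$ rounds. If $\chi$ is the condition number of the graph Laplacian, then $D=O(\sqrt\chi\log m)$ \cite{chung}.

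\section{Dual variables}

In this section and in the algorithms, we divide $f_i$, $\theta$ and $\eps$ by $8L$. Thus $L=1/8$. The theorems are stated in the original scale.

\subsection{Cuts}

An affine function on $\Delta_d$ has the form $\angles{v,\cdot}$, where $v_k$ is its value at $e_k$. We call $v$ a \emph{cut} of $f$ if $\angles{v,\cdot}\leq f$ on $\Delta_d$. The cut is \emph{tight} at $x$ if equality holds there. A subgradient $g$ at $x$ gives the tight cut $g+(f(x)-\angles{g,x})\one$.

Let $v$ be a cut of $F$ that is tight at $x\in\Delta_d^\circ$. Moving from $x$ along $e_k-e_j$ shows that $v_k-v_j\leq2L$. Hence
\begin{equation}\label{eq:osc}
\osc(v)\leq2L,\qquad v_k\geq F(x)-2L\quad\text{for all }k.
\end{equation}

At the start, node $i$ computes a cut $c_i$ of $f_i$ that is tight at $x^0$. One network sum gives $c=\sum_ic_i$. Put
\[
\phi_i=f_i-\angles{c_i,\cdot},\qquad \Phi=\sum_i\phi_i,\qquad \psi(x)=\angles{c,x}+\theta\angles{x,\log x}.
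\]
Then $F_\theta=\Phi+\psi$, $\phi_i\geq0$ and $\Phi(x^0)=0$. By \eqref{eq:osc},
\begin{equation}\label{eq:normal}
\osc(c)\leq\tfrac14,\qquad \Phi\text{ is }\tfrac14\text{-Lipschitz},\qquad 0\leq\Phi\leq\tfrac12\ \text{ on }\Delta_d.
\end{equation}

Extend $\phi_i$ to positive vectors by $\phi_i(z)=\norm z_1\phi_i(z/\norm z_1)$. The extension is the maximum of $\angles{v,z}$ over all cuts $v$, so it is convex. A cut is called tight at $z$ if it is tight at $z/\norm z_1$.

\subsection{Penalized problem formulation}

Give each node a positive local copy $z_i$ of the variable, and let
\[
\cF(z_1,\ldots,z_m)=\sum_i\phi_i(z_i).
\]
The first lemma provides an exact penalty for disagreement that involves no local constants.

\begin{lemma}\label{lem:penalty}
Let $v_i$ be cuts of $\phi_i$, all tight at the same point $x\in\Delta_d^\circ$. Then $\sum_i|v_{ik}|\leq1$ for every $k$. Consequently, for all positive $z_1,\ldots,z_m$,
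\begin{equation}\label{eq:penalty}
\Phi(x)\leq\cF(z_1,\ldots,z_m)+\sum_k\max_i|z_{ik}-x_k|.
\end{equation}
\end{lemma}
\begin{proof}
Both $\phi_i(e_k)$ and $\phi_i(e_k)-v_{ik}$ are nonnegative, so
\begin{equation}\label{eq:abs}
|v_{ik}|\leq2\phi_i(e_k)-v_{ik}.
\end{equation}
The vector $v=c+\sum_iv_i$ is a cut of $F$ that is tight at $x$. By \eqref{eq:osc} and \eqref{eq:normal},
\[
\sum_i|v_{ik}|\leq\Phi(e_k)+F(e_k)-v_k\leq\tfrac12+F(e_k)-F(x)+2L\leq1.
\]
Summing $\phi_i(z_i)\geq\phi_i(x)+\angles{v_i,z_i-x}$ over $i$ gives \eqref{eq:penalty}. \qed
\end{proof}

Lemma~\ref{lem:penalty} does not bound a sum of cuts taken at different points. Such a sum can be truncated instead.

\begin{lemma}\label{lem:clip}
If $s$ is a cut of $\Phi$, then $\hat s=\clip(s)$ is a cut of $\Phi$ and $\hat s\geq s$.
\end{lemma}
\begin{proof}
We have $s_k\leq\Phi(e_k)\leq1/2$, so only the coordinates in $J=\{k:s_k<-1\}$ change. Let $x\in\Delta_d$ and $t=\sum_{k\in J}x_k$. If $t=1$, then $\angles{\hat s,x}=-1\leq\Phi(x)$. Otherwise, obtain $x'\in\Delta_d$ by setting the coordinates in $J$ to zero and dividing by $1-t$. Then $\norm{x-x'}_1=2t$, and \eqref{eq:normal} gives
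\[
\angles{\hat s,x}=(1-t)\angles{s,x'}-t\leq\Phi(x')-t\leq\Phi(x)+t/2-t\leq\Phi(x).
\]
\qed
\end{proof}

The last lemma controls the cuts that one node sees during its local computations.

\begin{lemma}\label{lem:width}
Let $\nu\in\Delta_d^\circ$ and $\beta_i=\sum_k\nu_k\phi_i(e_k)$, so that $\sum_i\beta_i\leq1/2$. Let $V_i$ be the set of cuts of $\phi_i$ that are tight at some $z\in\Delta_d$ with $\nu/2\leq z\leq3\nu/2$.

(a) Every $v\in V_i$ satisfies $\norm v_\infty\leq1$ and $\sum_k\nu_k|v_k|\leq4\beta_i$.

(b) Under Assumption~\ref{as:two}, $\sum_i\sup_{v,v'\in V_i}|v_k-v'_k|\leq4$ for every $k$.
\end{lemma}
\begin{proof}
Let $v\in V_i$ be tight at $z$. Lemma~\ref{lem:penalty} gives $\norm v_\infty\leq1$. Since $0\leq2z-\nu\leq2\nu$ and $v_k\leq\phi_i(e_k)$,
\[
\angles{v,\nu}=2\phi_i(z)-\angles{v,2z-\nu}\geq-2\beta_i .
\]
Together with \eqref{eq:abs}, this proves (a).

For (b), note that $z$ lies in the relative interior of $\Delta_d$. By convexity, $\angles{v,\cdot}\leq\phi_i$ also holds on the larger set of Assumption~\ref{as:two}. Therefore
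\[
\phi_i(e_k)\geq v_k=2\angles{v,\nu}-\angles{v,2\nu-e_k}\geq-4\beta_i-\phi_i(2\nu-e_k).
\]
The function $\Phi$ is $\frac14$-Lipschitz on the larger set, so $\Phi(2\nu-e_k)\leq\frac14\|2\nu-e_k-x^0\|_1\leq1$. The lengths of these $m$ intervals thus add up to at most $\frac12+2+1\leq4$. \qed
\end{proof}

\section{Algorithms and Complexities}

\subsection{Scaled splitting method}

The method keeps a common vector $\nu\in\Delta_d^\circ$, which sets the scale of each coordinate. Node $i$ keeps its accumulated disagreement $R_i\in\R^d$. In coordinate $k$, a softmax of the disagreements at temperature proportional to $\nu_k$ gives node $i$ a price $\pi_{ik}$ and a share $\mu_{ik}$ of the proximal term.

Fix $0<\sigma\leq1/(10\ell)$. For the current center $x$, define
\[
z(a)=x+\sigma\nu a,\qquad M_i(a)=\sigma\sum_k\nu_k\Big(\pi_{ik}a_k+\tfrac12\mu_{ik}a_k^2\Big).
\]
A \emph{$\delta$-step} consists of vectors $a_1,\ldots,a_m\in[-1,1]^d$ and a cut $s$ of $\Phi$ such that, for all $a\in[-1,1]^d$,
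\begin{equation}\label{eq:step}
\cF(z(a_1),\ldots,z(a_m))+\sum_iM_i(a_i)\leq\angles{s,z(a)}+\sum_iM_i(a)+2\sigma\norm a_\nu^2+\delta .
\end{equation}

\begin{algorithm}[H]
\caption{Scaled splitting method}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $\nu=\nu^0\in\Delta_d^\circ$, parameters $\sigma,\delta,T$. Put $\eta=\sigma/40$ and $R_i=0$.
\FOR{$t=1,\ldots,T$}
\STATE $r_{ik}=R_{ik}/(\sigma^2\nu_k)$, \quad $Z_k=\sum_i2\cosh r_{ik}$
\STATE $\pi_{ik}=2\sinh(r_{ik})/Z_k$, \quad $\mu_{ik}=2\cosh(r_{ik})/Z_k$
\STATE $\bar\pi=\sum_i\pi_i$, \quad $H_k=\log Z_k-\sum_i\pi_{ik}r_{ik}$
\STATE $x_k=\nu_k\big(1+\sigma^2(H_k-\angles{\nu,H})\big)$
\STATE Compute a $\delta$-step $(a_1,\ldots,a_m,s)$. Put $z_i=z(a_i)$ and $\hat s=\clip(s)$.
\STATE Let $u\in\Delta_d$ be proportional to $\exp\big((\log x+\sigma(\bar\pi-c))/(1+\sigma\theta)\big)$.
\STATE $h=\sigma^{-1}\log(u/x)$
\STATE Let $\nu^+\in\Delta_d$ be proportional to $\nu\exp\big(\eta(h-\hat s-\bar\pi)\big)$.
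\STATE $\nu\leftarrow\nu^+$, \quad $R_i\leftarrow R_i+\eta(z_i-u)$
\ENDFOR
\RETURN the average $\bar u$ of the $T$ points $u$.
\end{algorithmic}
\end{algorithm}

We have $\sum_i\mu_{ik}=1$ and $\norm{\bar\pi}_\infty\leq1$. The number $H_k$ is the entropy of the distribution $(e^{\pm r_{ik}}/Z_k)_i$ on $2m$ points, so $0\leq H_k\leq\ell$. Since $\sigma^2\ell\leq\sigma/10\leq1/100$,
\begin{equation}\label{eq:center}
x\in\Delta_d^\circ,\qquad 0.99\,\nu\leq x\leq1.01\,\nu,\qquad \osc(\log(x/\nu))\leq\sigma/9 .
\end{equation}
In particular, $0.89\,\nu\leq z(a)\leq1.11\,\nu$ for $a\in[-1,1]^d$. The normalization of $z(a)$ therefore lies between $\nu/2$ and $3\nu/2$.

To compute a $\delta$-step, each node runs Algorithm~\ref{alg:inner} without communication, and the network forms $s=\sum_iy_i$. An iteration of Algorithm~\ref{alg:outer} then uses four network sums, for $Z$, $\bar\pi$, $H$ and $s$.

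\begin{algorithm}[H]
\caption{Local step of node $i$}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE $K\geq1$. Let $v^0$ be a cut of $\phi_i$ that is tight at $x$. Put $y^1=v^0$.
\FOR{$j=1,\ldots,K$}
\STATE Under Assumption~\ref{as:two}, put $w^j_k=\max_{n<j}v^n_k-\min_{n<j}v^n_k$. Otherwise put $w_k^j=1/m$.
\STATE $a^j=\clip\big(-(y^j+\pi_i)/(\mu_i+w^j)\big)$
\STATE Compute a cut $v^j$ of $\phi_i$ that is tight at $z(a^j)$.
\STATE $y^{j+1}=(1-\alpha_j)y^j+\alpha_jv^j$, where $\alpha_j=2/(j+1)$
\ENDFOR
\RETURN $a_i=\frac{2}{K(K+1)}\sum_{j=1}^Kja^j$ and $y_i=y^{K+1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:one} hold. Put $\omega=1$ if Assumption~\ref{as:two} holds and $\omega=m$ otherwise. An $\eps$-solution of \eqref{eq:problem} can be found at all nodes with $O(DN_{it})$ communication rounds and $N_{comp}$ oracle calls per node, with the following bounds.

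(a) For $0\leq\theta\leq L$, one run of Algorithm~\ref{alg:outer} gives
\[
N_{it}=O\Big(\frac{L\ell\log d}{\eps}\Big),\qquad N_{comp}=O\Big(N_{it}+\frac{\omega L^2\log d}{\eps^2}\Big).
\]

(b) For $0<\theta\leq L$, Algorithm~\ref{alg:outer} with restarts gives
\[
N_{it}=O\Big(L\sqrt{\frac{\ell}{\theta\eps}}+\frac{L\ell}{\theta}\log\frac{2L\ell}{\theta}\Big),\qquad N_{comp}=O\Big(N_{it}+\frac{\omega L^2}{\theta\eps}\Big).
\]
All implied constants are absolute.
\end{theorem}

The proof uses four lemmas. We begin with the accuracy of the local step.

\begin{lemma}\label{lem:inner}
Algorithm~\ref{alg:inner} gives a $\delta$-step with $\delta=48\omega\sigma/K$.
\end{lemma}
\begin{proof}
Each $y_i$ is a convex combination of cuts of $\phi_i$, so $s$ is a cut of $\Phi$. Fix $i$, define $w^{K+1}$ by the same rule as the other $w^j$, and put
\[
Q_j(y,a)=\angles{y,z(a)}+M_i(a)+\frac\sigma2\sum_k\nu_kw_k^ja_k^2,\qquad q_j=\min_{a\in[-1,1]^d}Q_j(y^j,a).
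\]
For $j\leq K$ the minimum is attained at $a^j$. Let $g^j=v^j-y^j$. By strong convexity, for every $a\in[-1,1]^d$,
\[
Q_j(y^{j+1},a)-Q_j(y^{j+1},a^j)\geq\sigma\sum_k\nu_k\Big[\frac{w_k^j}{2}(a_k-a_k^j)^2+\alpha_jg_k^j(a_k-a_k^j)\Big].
\]
The bracket is at least $-\tau_k^j$, where
\[
\tau_k^j=\min\big\{(\alpha_jg_k^j)^2/(2w_k^j),\ 2\alpha_j|g_k^j|\big\}
\]
and the first entry is omitted if $w_k^j=0$. Let $P(a)=\phi_i(z(a))+M_i(a)$. The function $Q_j$ is affine in $y$, and we have $w^{j+1}\geq w^j$ and $Q_j(v^j,a^j)\geq P(a^j)$. Hence
\[
q_{j+1}\geq(1-\alpha_j)q_j+\alpha_jP(a^j)-\sigma\angles{\nu,\tau^j}.
\]
Multiply by $A_j=j(j+1)/2$ and sum. Using $A_j\alpha_j=j$, $A_j(1-\alpha_j)=A_{j-1}$ and convexity of $P$, we get
\begin{equation}\label{eq:gap}
P(a_i)\leq q_{K+1}+\delta_i,\qquad \delta_i=\frac{\sigma}{A_K}\sum_{j=1}^KA_j\angles{\nu,\tau^j}.
\end{equation}
Note that $A_j\alpha_j^2\leq2$ and that all $v^j$ belong to the set $V_i$ of Lemma~\ref{lem:width}.

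Under Assumption~\ref{as:two} we have $|g_k^j|\leq w_k^{j+1}$. Use the first entry of the minimum if $w_k^{j+1}<2w_k^j$, and the second otherwise. This gives
\[
\tau_k^j\leq\alpha_j^2w_k^{j+1}+4\alpha_j(w_k^{j+1}-w_k^j).
\]
Hence $\delta_i\leq12\sigma\angles{\nu,w^{K+1}}/K$. By Lemma~\ref{lem:width}(b), the vectors $w^{K+1}$ of all nodes add up to at most $4\cdot\one$. Thus $\sum_i\delta_i\leq48\sigma/K$.

In the other case these vectors add up to $\one$. Lemma~\ref{lem:width}(a) gives $|g_k^j|\leq2$ and $\sum_k\nu_k|g_k^j|\leq8\beta_i$. So $\angles{\nu,\tau^j}\leq8m\alpha_j^2\beta_i$ and $\sum_i\delta_i\leq16m\sigma/K$.

In both cases, bound $q_{K+1}$ in \eqref{eq:gap} by $Q_{K+1}(y_i,a)$ with the same $a$ at all nodes. Summing over $i$ gives \eqref{eq:step}. \qed
\end{proof}

Call $\nu\in\Delta_d^\circ$ \emph{admissible} if $\theta\osc(\log\nu)\leq5/2$. Admissible points form a convex set containing $x^0$.

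\begin{lemma}\label{lem:admissible}
If $\nu$ is admissible, then $u$ and $\nu^+$ are admissible and $\norm h_\infty\leq5$.
\end{lemma}
\begin{proof}
By the definition of $u$, together with \eqref{eq:normal} and \eqref{eq:center},
\[
\theta\osc(\log u)\leq\frac{5/2+\sigma\theta(1/9+2+1/4)}{1+\sigma\theta}\leq\frac52 .
\]
The same definition gives
\begin{equation}\label{eq:grad}
\bar\pi-h\in c+\theta\log u+\R\one .
\end{equation}
Thus $\osc(h)\leq2+\frac14+\frac52\leq5$. Since $u,x\in\Delta_d$, we have $\min_kh_k\leq0\leq\max_kh_k$, so $\norm h_\infty\leq5$. Up to a multiple of $\one$,
\[
\log\nu^+=(1-\eta\theta)\log\nu-\eta\big(\hat s+c+\theta\log(u/\nu)\big).
\]
The vector in the last parentheses has oscillation at most $2+\frac14+\frac18(5\sigma+\sigma/9)\leq\frac52$. Hence $\nu^+$ is admissible. \qed
\end{proof}

For $r\in\R^m$ let $\Lambda(r)=\log\sum_i2\cosh r_i$. Write $R_{\cdot k}=(R_{ik})_{i=1}^m$ and define the potential
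\[
E(\nu,R)=\KL(x^*\|\nu)+S(\nu,R),\qquad S(\nu,R)=\sum_k\sigma^2\nu_k\Lambda\Big(\frac{R_{\cdot k}}{\sigma^2\nu_k}\Big).
\]
It satisfies
\begin{equation}\label{eq:S}
S(\nu,0)=\sigma^2\ell,\qquad S(\nu,R)\geq\sum_k\max_i|R_{ik}| .
\end{equation}
A change of $\nu$ changes the temperatures in $S$. The center $x$ differs from $\nu$ by exactly the amount needed to account for this to first order.

\begin{lemma}\label{lem:smooth}
Let $x,\pi,\mu$ be computed from $(\nu,R)$ as in Algorithm~\ref{alg:outer}. Let $\norm g_\infty\leq1/10$ and $|B_{ik}|\leq\sigma^2\nu_k/2$, and let $\nu^+\in\Delta_d$ be proportional to $\nu\exp(g)$. Then
\[
E(\nu^+,R+B)-E(\nu,R)\leq\angles{g,x-x^*}+\sum_i\angles{\pi_i,B_i}+2\norm g_\nu^2+2\sum_{i,k}\frac{\mu_{ik}B_{ik}^2}{\sigma^2\nu_k}.
\]
\end{lemma}
\begin{proof}
Write $\nu^+=\nu(\one+\gamma)$. Then $\angles{\nu,\gamma}=0$ and $\norm\gamma_\infty\leq e^{0.2}-1\leq1/4$. Also,
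\[
\norm\gamma_\nu^2=\frac{\mathrm{Var}_\nu(e^g)}{\angles{\nu,e^g}^2}\leq e^{0.4}\norm g_\nu^2 .
\]
The function $S$ is a sum of perspectives of $\Lambda$, so it is jointly convex. Hence
\begin{equation}\label{eq:split}
S(\nu^+,R+B)\leq\tfrac12S(\nu,R+2B)+\tfrac12S(\nu(\one+2\gamma),R).
\end{equation}

For the first term, use $e^t\leq1+t+t^2$ for $|t|\leq1$ and $\log(1+t)\leq t$. This gives
\[
S(\nu,R+2B)\leq S(\nu,R)+2\sum_i\angles{\pi_i,B_i}+4\sum_{i,k}\frac{\mu_{ik}B_{ik}^2}{\sigma^2\nu_k}.
\]

For the second term, fix $r\in\R^m$ and $t>0$. Draw one of $2m$ points with probabilities proportional to $e^{\pm r_i/t}$. Let $Y$ be minus the logarithm of the probability of the point drawn. The first two derivatives of $t\mapsto t\Lambda(r/t)$ are $\mathbb EY$ and $\mathrm{Var}(Y)/t$. Since $\mathbb P(Y>\ell+y)\leq e^{-y}$ for $y\geq0$, we have
\[
\mathbb EY^2\leq\ell^2+2\ell+2\leq4\ell^2 .
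\]
Taylor's formula on $t\geq\nu_k/2$ now gives
\[
S(\nu(\one+2\gamma),R)\leq S(\nu,R)+2\sigma^2\angles{\nu H,\gamma}+16\sigma^2\ell^2\norm\gamma_\nu^2 .
\]
By the definition of $x$, the equality $\angles{\nu,\gamma}=0$ and \eqref{eq:center},
\[
\sigma^2\angles{\nu H,\gamma}=\angles{x,\gamma}\leq\angles{x,\log(\one+\gamma)}+1.01\norm\gamma_\nu^2 .
\]

The divergence in $E$ changes by $-\angles{x^*,\log(\one+\gamma)}$. The vectors $\log(\one+\gamma)$ and $g$ differ by a multiple of $\one$, so they have the same scalar product with $x-x^*$. Substituting into \eqref{eq:split} and using $(1.01+8\sigma^2\ell^2)e^{0.4}\leq2$ completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:run}
If $\nu^0$ is admissible, then the output $\bar u$ of Algorithm~\ref{alg:outer} is admissible and
\begin{equation}\label{eq:run}
F_\theta(\bar u)-F_\theta(x^*)+\theta\KL(x^*\|\bar u)\leq\frac{40}{T}\Big(\frac{\KL(x^*\|\nu^0)}{\sigma}+\sigma\ell\Big)+\delta .
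\end{equation}
\end{lemma}
\begin{proof}
Admissibility follows from Lemma~\ref{lem:admissible}. Consider one iteration and put
\[
\zeta=\hat s+\bar\pi,\qquad a_0=\frac{u-x}{\sigma\nu},\qquad U=\sum_{i=1}^m\sum_k\nu_k\mu_{ik}a_{ik}^2 .
\]
We have $\norm\zeta_\infty\leq2$. Also $u=x\exp(\sigma h)$ with $\norm{\sigma h}_\infty\leq1/2$. By \eqref{eq:center}, each $a_{0k}$ equals $h_k$ times a number in $[3/4,4/3]$. In particular, $\norm{a_0}_\infty\leq7$.

The iteration has the form considered in Lemma~\ref{lem:smooth}, with
\[
g=\eta(h-\zeta),\qquad B_i=\eta\sigma\nu(a_i-a_0).
\]
The conditions of that lemma hold, because $\norm g_\infty\leq7\eta$ and $|B_{ik}|\leq8\eta\sigma\nu_k$. Since $4\eta^2=\eta\sigma/10$, its quadratic terms are at most
\begin{equation}\label{eq:quad}
\frac{\eta\sigma}{10}\Big(\norm\zeta_\nu^2+U+\frac{25}{9}\norm h_\nu^2\Big).
\end{equation}
Its linear terms, divided by $\eta$, equal
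\[
\angles{\hat s,x^*}+\angles{\bar\pi-h,x^*-u}-\angles{h,u-x}+\Big[\sum_i\angles{\pi_i,z_i-x}-\angles{\hat s,x}\Big].
\]
We estimate these four terms in order.
\begin{itemize}
\item By Lemma~\ref{lem:clip}, the first is at most $\Phi(x^*)$.
\item By \eqref{eq:grad}, the second equals $\psi(x^*)-\psi(u)-\theta\KL(x^*\|u)$.
\item The third equals $-\sigma\sum_k\nu_kh_ka_{0k}\leq-\frac34\sigma\norm h_\nu^2$.
\item For the fourth, we may replace $s$ by $\hat s$ in \eqref{eq:step}, because $z(a)>0$ and $\hat s\geq s$. The right side becomes
\[
\angles{\hat s,x}+\sigma\sum_k\nu_k\big(\zeta_ka_k+\tfrac52a_k^2\big)+\delta .
\]
Taking $a=-\zeta/5$ bounds the fourth term by
\[
-\cF(z_1,\ldots,z_m)-\frac\sigma2U-\frac{\sigma}{10}\norm\zeta_\nu^2+\delta .
\]
\end{itemize}
The negative squares absorb \eqref{eq:quad}. So in one iteration the potential changes by at most
\[
\eta\big[F_\theta(x^*)-\cF(z_1,\ldots,z_m)-\psi(u)-\theta\KL(x^*\|u)+\delta\big].
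\]

Let $\bar z_i$ be the average of the points $z_i$. At the end of the run, $R_i=\eta T(\bar z_i-\bar u)$. Sum over the iterations, divide by $\eta T$, and apply \eqref{eq:S} and Jensen's inequality:
\begin{multline*}
\cF(\bar z_1,\ldots,\bar z_m)+\sum_k\max_i|\bar z_{ik}-\bar u_k|+\psi(\bar u)+\theta\KL(x^*\|\bar u)\\
\leq F_\theta(x^*)+\frac{\KL(x^*\|\nu^0)+\sigma^2\ell}{\eta T}+\delta .
\end{multline*}
By \eqref{eq:penalty}, the first two terms add up to at least $\Phi(\bar u)$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:main}}
\begin{proof}
(a) Start from $\nu^0=x^0$, so that $\KL(x^*\|\nu^0)\leq\log d$. Take
\[
\sigma=\frac1{10\ell},\qquad T=\Big\lceil\frac{810\,\ell\log d}{\eps}\Big\rceil,\qquad K=\Big\lceil\frac{96\,\omega\sigma}{\eps}\Big\rceil .
\]
Lemma~\ref{lem:inner} gives $\delta\leq\eps/2$, and the right side of \eqref{eq:run} is at most $\eps$. Each node makes $1+T(K+1)=O(T+\omega\log d/\eps^2)$ oracle calls.

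(b) Let $\kappa_n=2^{-n}\cdot2L/\theta$. The inequality $F_\theta(x^*)\leq F_\theta(x^0)$ gives
\[
\theta\KL(x^*\|x^0)\leq F(x^0)-F(x^*)\leq\theta\kappa_0 .
\]
Perform stages $n=0,1,\ldots$ while $\theta\kappa_n>\eps$. Stage $0$ starts at $x^0$, and every later stage starts at the previous output. Stage $n$ runs Algorithm~\ref{alg:outer} with
\[
\sigma_n=\min\Big\{\frac1{10\ell},\sqrt{\frac{\kappa_n}{\ell}}\Big\},\qquad T_n=\Big\lceil\frac{320}{\theta\sigma_n}\Big\rceil,\qquad K_n=\Big\lceil\frac{192\,\omega\sigma_n}{\theta\kappa_n}\Big\rceil .
\]
Suppose that the initial divergence of stage $n$ is at most $\kappa_n$. Since $\sigma_n\ell\leq\kappa_n/\sigma_n$, the right side of \eqref{eq:run} is at most
\[
\frac{80\kappa_n}{\sigma_nT_n}+\frac{48\omega\sigma_n}{K_n}\leq\frac{\theta\kappa_n}{4}+\frac{\theta\kappa_n}{4}=\theta\kappa_{n+1}.
\]
So the output has divergence at most $\kappa_{n+1}$ and error at most $\theta\kappa_{n+1}$. By induction, the last output is an $\eps$-solution.

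There are $O(\log(2L\ell/\theta))$ stages with $\sigma_n=1/(10\ell)$, and each has $O(\ell/\theta)$ iterations. The other $T_n$ grow geometrically and add up to $O(\sqrt{\ell/(\theta\eps)})$. Finally,
\[
T_n(K_n+1)\leq2T_n+O\big(\omega/(\theta^2\kappa_n)\big),
\]
and the last terms add up to $O(\omega/(\theta\eps))$. Returning to the original scale gives both statements. \qed
\end{proof}

\subsection{Norms of local losses}

For $p>1$ the loss $\norm{Ax-b}_p$ is not a sum over the nodes. The analysis above still applies, because it uses additivity only to prove \eqref{eq:penalty} and to compute a $\delta$-step. In this subsection we allow each node to solve local convex problems exactly.

\begin{theorem}\label{th:norm}
Let $1<p\leq\infty$ and let $f_i:\Delta_d\to[0,\infty)$ be convex. Suppose that $F=\norm{(f_1,\ldots,f_m)}_p$ is $L$-Lipschitz in the $\ell_1$-norm and that $F\leq L$ on $\Delta_d$. Then an $\eps$-minimizer of $F_\theta$ can be found in $O(DN_{it}\log(2L/\eps))$ communication rounds, where $N_{it}$ is either bound of Theorem~\ref{th:main}.
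\end{theorem}

The problem of \cite{source} is the case $f_i(x)=\norm{A_ix-b_i}_p/m$. On the simplex, $Ax-b=(A-b\one^\top)x$, so the assumptions hold with $L=\max_k\norm{Ae_k-b}_p/m$. The case $p=1$ is covered by Theorem~\ref{th:main}. The resulting bounds involve neither the dimension, nor singular values, nor $\log x^*$.

\begin{proof}
Scale so that $L=1/8$, and let $1/p+1/q=1$. Put $c=0$ and $\Phi=F$. Extend $f_i$ homogeneously, and let $\cF(z_1,\ldots,z_m)=\norm{(f_i(z_i))_i}_p$. This function is convex. The relations \eqref{eq:normal} hold, and hence so does Lemma~\ref{lem:clip}.

To check \eqref{eq:penalty} at $x\in\Delta_d^\circ$, choose $\lambda\geq0$ with $\norm\lambda_q\leq1$ and $\sum_i\lambda_if_i(x)=F(x)$. Let $v_i$ be cuts of $f_i$ that are tight at $x$. Then $v=\sum_i\lambda_iv_i$ is a cut of $F$ that is tight at $x$. By \eqref{eq:abs} and \eqref{eq:osc},
\[
\sum_i\lambda_i|v_{ik}|\leq2F(e_k)-v_k\leq4L\leq1 .
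\]
Since $\cF(z_1,\ldots,z_m)\geq\sum_i\lambda_i\angles{v_i,z_i}$, inequality \eqref{eq:penalty} follows. Thus Lemma~\ref{lem:run} applies. It remains to compute a $\delta$-step with $O(\log(1/\delta))$ network sums.

Given $t\geq0$, node $i$ finds a saddle point $(a_i,\lambda_i)$ of
\[
\min_{a\in[-1,1]^d}\ \max_{\lambda\in[0,1]}\ \lambda f_i(z(a))+M_i(a)-t\lambda^q .
\]
Let $z_i=z(a_i)$ and $N(t)=\sum_i\lambda_i^q$. Optimality of $a_i$ provides a cut $v_i$ of $f_i$ such that
\[
\lambda_if_i(z_i)+M_i(a_i)\leq\lambda_i\angles{v_i,z(a)}+M_i(a)\quad\text{for all }a\in[-1,1]^d .
\]
Optimality of the $\lambda_i$ gives
\[
\cF(z_1,\ldots,z_m)\leq\sum_i\lambda_if_i(z_i)+t(1-N(t)).
\]
So \eqref{eq:step} holds with $s=\sum_i\lambda_iv_i$ and with $t(1-N(t))$ in place of $\delta$. If $N(0)\leq1$, then the vector $s$ for $t=0$ is a cut of $F$, and we are done.

Otherwise we use bisection. Since $z_i\leq2\nu$, we have $\cF\leq2\sum_k\nu_kF(e_k)<1$. Optimality of $\lambda_i$ also gives $t\lambda_i^q\leq\lambda_if_i(z_i)$. By H\"older's inequality, $N(1)\leq N(1)^{1/q}\cF$, and hence $N(1)\leq1$. After $\lceil\log_2(1/\delta)\rceil$ bisection steps we have
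\[
t_-<t_+\leq t_-+\delta,\qquad N(t_-)>1\geq N(t_+).
\]

Choose $\beta\in[0,1]$ with $\beta N(t_-)+(1-\beta)N(t_+)=1$. Average the two families $(a_i)$ and the two vectors $s$ with these weights. The averaged multipliers have $q$-norm at most $1$, so the averaged $s$ is a cut of $F$. By convexity, \eqref{eq:step} holds with error
\[
\beta t_-(1-N(t_-))+(1-\beta)t_+(1-N(t_+))=(1-\beta)(1-N(t_+))(t_+-t_-)\leq\delta .
\]
The accuracy $\delta=\eps/4$ suffices in every run used in the proof of Theorem~\ref{th:main}. \qed
\end{proof}

\subsection{Lower bound}

We now allow arbitrary randomized algorithms for \eqref{eq:problem}, with shared randomness and messages of any length. The only restriction is a bound $Q\geq1$ on the number of oracle calls per node. The required dimension grows only logarithmically with $Q$.

\begin{theorem}\label{th:lower}
Let $\rho=\min\{1,\sqrt{\eps/\theta}\}$, with $\rho=1$ if $\theta=0$. Suppose that $N=\lfloor L\rho/(24\eps)\rfloor\geq2$ and $d\geq(L/\eps)^3\log(QL/\eps)$. Consider any network of diameter $D$ and any algorithm that uses fewer than $(N-1)D$ rounds. There is an instance satisfying Assumption~\ref{as:two} on which a designated node outputs an $\eps$-solution with probability at most $1/4$.
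\end{theorem}

\begin{proof}
\emph{The instance.} Choose disjoint blocks $I_1,\ldots,I_N$, each consisting of $n=\lfloor d/(2N)\rfloor$ pairs of coordinates. Let $\xi_j$ vanish outside $I_j$. On each pair of $I_j$, let it equal $(1,-1)$ or $(-1,1)$, independently and with equal probabilities. Put $\gamma=\rho/(32N^2)$ and
\[
X_j(x)=\angles{\xi_j,x},\qquad W_j(x)=\sum_{k\in I_j}\max\{x_k-2/d,0\}.
\]
Also put $X_0=2n\rho/d\geq\rho/(2N)$ and $W_0=0$. For $j=1,\ldots,N$ define the \emph{links}
\[
J_j=\max\{X_{j-1}-X_j,\ 2\gamma+W_{j-1}+W_j\}.
\]
We call the second entry the \emph{wall} of $J_j$. It does not depend on the random signs.

Take two nodes at distance $D$. One holds the sum of the functions $\frac L2J_j$ with odd $j$, and the other holds the sum with even $j$. All other nodes hold zero. The oracle treats each link separately, and uses a fixed subgradient of the wall whenever the wall is the strictly larger entry. Each block enters at most two links, so $F$ is $L$-Lipschitz on $\R^d$.

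\emph{Hidden directions.} Say that $x$ \emph{misses} $\xi_j$ if $|X_j(x)|<\gamma+W_j(x)$. If $x$ misses both $\xi_{j-1}$ and $\xi_j$, the wall of $J_j$ is strictly larger at $x$.

For a fixed $x\in\Delta_d$, let $x'_k=\min\{x_k,2/d\}$. Then $|X_j(x)|\leq|X_j(x')|+W_j(x)$. Moreover, $X_j(x')$ is a sum of $n$ independent symmetric terms bounded by $2/d$. By Hoeffding's inequality and the assumption on $d$,
\begin{equation}\label{eq:miss}
\mathbb P(x\text{ does not miss }\xi_j)\leq2e^{-\gamma^2dN/4}\leq\frac{1}{12QN}.
\end{equation}

Fix the random seed of the algorithm. Let phase $j$ consist of the computations made after at least $(j-1)D$ and fewer than $jD$ rounds. There are at most $N-1$ phases. Consider a modified run in which, during phase $j$, the oracles replace all links with index above $j$ by their walls.

In this run, the queries of the holder of $J_j$ in phase $j$ depend only on $\xi_1,\ldots,\xi_j$. The queries of the other holder depend only on $\xi_1,\ldots,\xi_{j-1}$, because information needs $D$ rounds to pass between them. The output does not depend on $\xi_N$.

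Apply \eqref{eq:miss} to each query and each of the later vectors just identified as independent of it. Apply it also to the output and $\xi_N$. There are at most $(2Q+1)N$ such pairs, so with probability at least $3/4$ all of them are misses. On this event, every replaced link gives the same answer as its wall. By induction on the queries, the true and modified runs coincide. Hence the true output $x$ misses $\xi_N$.

\emph{The gap.} We have both $\sum_jJ_j(x)\geq X_0-X_N(x)$ and $\sum_jJ_j(x)\geq2\gamma+W_N(x)$. Adding these inequalities gives
\[
F(x)\geq\frac{LX_0}{4}\geq\frac{L\rho}{8N}.
\]
Now let $\tilde x=(\one+\rho\sum_j\xi_j)/d\in\Delta_d$. It satisfies $X_j(\tilde x)=X_0$ and $W_j(\tilde x)=0$ for all $j$. Thus $F(\tilde x)=LN\gamma=L\rho/(32N)$. Also $\KL(\tilde x\|x^0)\leq\rho^2$, and therefore
\[
F_\theta(x)-F_\theta(\tilde x)\geq\frac{3L\rho}{32N}-\theta\rho^2\geq\frac94\eps-\eps>\eps .
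\]
Averaging over the seed and then fixing the signs gives the required instance. \qed
\end{proof}

\section{Conclusion}

For nonsmooth convex optimization over the simplex, the Lipschitz constant of the global objective determines the communication complexity. In high dimension and on every network, this complexity is $D\min\{L/\eps,L/\sqrt{\theta\eps}\}$ up to logarithmic factors. For fixed $\theta>0$ and small $\eps$, the upper and lower bounds differ only by a factor $O(\sqrt{\log m})$. The rate $1/\sqrt\eps$ studied in \cite{source} thus requires neither a linear model nor any dependence on the dimension.

Some questions are not settled here. We do not know whether the factors involving $\log m$ are necessary, or whether the factor $m$ in the oracle complexity can be removed under Assumption~\ref{as:one} alone. The lower bound concerns general convex losses and does not exclude faster methods for linear models. Finally, Lemmas~\ref{lem:penalty} and~\ref{lem:clip} rely on the vertices of the simplex, so we make no claim about the question of \cite{scaman} for the Euclidean ball.

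\end{document}
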